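# A resolution limit for phylogenetic birth-death models with uncertain dates

Claude

*Autonomous unpublished manuscript*

## Abstract

Legried and Terhorst (2022b) showed that piecewise polynomial birth-death models are determined by their pulled speciation rates, and that on the order of $1/\eta^2$ tips are needed to detect a perturbation of size $\eta$. Their results treat node ages as known. We determine how much harder inference becomes when the ages must be learned from substitutions. We assume that the origin time, the topology and a strict clock rate are known, and that the number of substitutions on each edge is observed. Let $N$ be the number of tips, and let $L\ge1$ be the expected number of substitutions from the origin to a tip. Our main result is that, over piecewise polynomial models with bounded rates and speciation bounded away from zero, the minimax error for the normalized lineage-through-time curve has order

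$$\frac1{\sqrt N}+\frac1{\sqrt L\,\log N}.$$

The lower bound also holds for sequence alignments. It comes from two piecewise constant models that can be distinguished using a bounded number of dated tips, but require exponentially many tips otherwise. We also construct $K$-piece models, one with extinction and one without, that can be distinguished using $O(K^2)$ dated tips. For fixed $L$, the number of tips needed without exact dates can be made to exceed any prescribed power of $K$.

## 1 Introduction

Phylogenetic birth-death (BD) models are used to infer past speciation and extinction from the ancestry of living species. Louca and Pennell (2020) showed that an extant timetree depends on these rates only through one function, the pulled speciation rate. Legried and Terhorst (2022a,b) then showed that this function determines the rates if they are piecewise constant, or more generally piecewise polynomial, and the sampling fraction is known. Both lines of work take a correctly dated tree as their starting point.

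In practice, dates are estimated from finitely many substitutions, and a shortage of sequence variation can produce spurious rate shifts (Craig et al., 2022). Legried and Terhorst (2022b) end their paper with this concern. They expect that dating error makes their lower bounds loose, and they question whether the pulled rate can then be estimated at all.

In this paper, we quantify the loss for data consisting of a known topology and Poisson substitution counts under a known clock. The lower bounds can be strengthened from polynomial to exponential: resolving changes on a time scale $\eta$ can require $\exp(c/(\eta\sqrt L))$ tips. For bounded rates, we give an estimator of the lineage-through-time curve whose error matches the resulting lower bound up to a constant, for all $N$ and $L\geq 1$.

Related limits are known in population genetics, for exact coalescence times (Kim et al., 2015; Johndrow and Palacios, 2019) and for the frequency spectrum, where Terhorst and Song (2015) proved a logarithmic lower bound. The closest statistical results concern independent noisy observations. For $N$ binomial observations with $L$ trials each, the mixing distribution can be learned in Wasserstein distance at the optimal rate $1/\sqrt{L\log N}$, over a wide range of $L\gtrsim\log N$ (Vinayak et al., 2019; see Miao et al., 2021, for Poisson mixtures). That theory does not settle our problem, because dating errors on a tree are dependent and the topology constrains the order of the dates. The answer is in fact different, by a factor of $\sqrt{\log N}$.

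## 2 Background

Time runs backwards from the present, in units that place the origin at time $1$. A model is a triple $(\lambda,r,\rho)$, where $\lambda$ is the speciation rate, $\mu=\lambda-r\ge0$ is the extinction rate, and $\rho\in(0,1]$ is the sampling fraction. Put

$$R(t)=\int_0^t r(u)\,du,\qquad X(t)=\rho\int_0^t\lambda(u)e^{R(u)}\,du .$$

The pulled speciation rate is $\lambda_p=X'/(1+X)$. As in Legried and Terhorst (2022b), we condition on the number of tips $N\ge2$. The node ages are then $N-1$ independent draws from the distribution function

$$F(t)=\frac{X(t)}{1+X(t)}\cdot\frac{1+X(1)}{X(1)},\qquad 0\le t\le1. \tag{1}$$

The expected number of lineages at time $t$ is $1+(N-1)(1-F(t))$. Thus $1-F$ is the normalized lineage-through-time curve.

**Definition 1.** For $B\ge3$, let $\mathcal I_{\rho,B}$ be the set of models with sampling fraction $\rho$ and piecewise polynomial rates, with finitely many pieces, such that $1/B\le\lambda\le B$ and $0\le\mu\le B$. A *skyline model* is one with piecewise constant rates.

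By (1), there is a $\beta=\beta(\rho,B)$ such that the density $f=F'$ satisfies

$$1/\beta\le f\le\beta \tag{2}$$

for every model in $\mathcal I_{\rho,B}$.

We use the coalescent point process description of the tree (Lambert and Stadler, 2013). Draw $N$ vertical *teeth* from left to right, with heights $H_0=1$ and $H_1,\dots,H_{N-1}$ i.i.d. from $F$. Join the top of each tooth $i\ge1$ to the nearest higher tooth on its left. The result is the timetree with a uniformly random left-right orientation. A statistician can supply such an orientation, so we regard it as observed. The oriented topology shows which tooth is highest in any run of consecutive teeth.

**Definition 2.** Let $L\ge1$. The *count data* consist of the rooted topology and a count for each edge. Given the timetree, the counts are independent, and an edge of length $\ell$ has a Poisson$(L\ell)$ count.

This is the clock model of Langley and Fitch (1974). Suppose that an alignment evolves along the tree by a fixed Markov process whose total jump rate is at most $L$. By uniformization, the alignment can be simulated from the count data without knowing the BD model. Hence every lower bound for count data also holds for such alignments.

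For two models, we write $\Upsilon$ for the total variation distance between the laws of their count data. The Bayes error rate for choosing between them is $(1-\Upsilon)/2$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, $L$, $\eta$ or $K$.

## 3 Results

Our main result gives the minimax rate for estimating $F$.

**Theorem 1.** Fix $\rho$ and $B$, and let

$$\delta=\frac1{\sqrt N}+\frac1{\sqrt L\log N}.$$

There are constants $c,C$, depending only on $\rho$ and $B$, such that the following hold for all $N\ge2$ and $L\ge1$.

(a) Some estimator $\hat F$ based on the count data satisfies $\mathbf P(\|\hat F-F\|_\infty\le C\delta)\ge9/10$ for every model in $\mathcal I_{\rho,B}$.

(b) Every estimator $\hat F$ based on the count data satisfies $\mathbf P(\|\hat F-F\|_\infty\ge c\delta)\ge1/3$ for some skyline model in $\mathcal I_{\rho,B}$.

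With exact dates the rate is $N^{-1/2}$. It is retained if and only if $L\gtrsim N/\log^2N$. Part (b) rests on the following example.

**Theorem 2.** Fix $\rho$, $\lambda_0>0$ and $\mu_0\ge0$. For all sufficiently small $\eta$ and all $L\ge1$, there are two skyline models with at most $C\eta^{-2}$ pieces such that:

1. both have $\lambda_0/3\le\lambda\le3\lambda_0$ and $\mu/\lambda\equiv\mu_0/\lambda_0$;
2. their speciation rates, pulled speciation rates and node age densities each differ by a factor of at least $2$ on a set of times of length at least $1/10$;
3. $\|F_1-F_2\|_\infty\ge c\eta$; and
4. $\Upsilon\le CN\exp\left(-c/(\eta\sqrt L)\right)$.

The constants, and the threshold for $\eta$, depend only on $\rho,\lambda_0,\mu_0$.

By the second property, the number of exactly dated tips needed to distinguish these models stays bounded as $\eta\to0$.

Let $S_i$ be the total count on tooth $i$. Then $S_i/L$ is an unbiased estimate of the age $H_i$, and it is natural to try to estimate $F$ by deconvolving these estimates. This does not attain the rate in Theorem 1.

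**Proposition 1.** If $L\ge C\log N$, then every estimator that uses only $S_1,\dots,S_{N-1}$ has error at least $c/\sqrt{L\log N}$, with probability at least $1/3$, for some skyline model in $\mathcal I_{\rho,B}$.

The models in Theorem 2 differ in their fine structure. Our last result shows that dating error can also conceal whether there was any extinction.

**Theorem 3.** Fix $\rho$ and an integer $p\ge1$. For every sufficiently large $K$, there are two skyline models with at most $K$ pieces and $1\le\lambda\le6$, the first with $\mu\equiv0$ and the second with $\lambda/3\le\mu\le\lambda$ at all times, such that:

(a) an exactly dated tree with $N\ge CK^2$ tips distinguishes them with error probability at most $1/10$;

(b) for all $N\ge 2$ and $L\ge1$, their count data satisfy $\Upsilon\le CNL^{p+1}K^{-p}$.

The constants depend only on $\rho$ and $p$.

## 4 Discussion

Theorem 1(a) shows that $F$ can be estimated consistently at any fixed $L$. Any two piecewise polynomial models that can be distinguished by large dated trees can therefore be distinguished by count data. However, convergence is very slow. When the second term in $\delta$ dominates, multiplying the sequence length by four improves it as much as squaring the number of tips.

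The topology plays an unexpected role. Its law is the same under all of our models, and it is irrelevant when dates are exact. When dates are uncertain, it identifies rare, balanced clades whose ages can be measured unusually well, and it provides error-free comparisons between ages. Our estimator uses both. Proposition 1 shows what is lost by reducing the tree to the estimated ages $S_i/L$.

Theorem 3 concerns the mechanism behind identifiability. A skyline model recovers the net diversification rate from the slope of $\log X'$ between breakpoints. Exact dates measure this slope at polynomial cost. When the pieces are much shorter than the waiting time $1/L$ between substitutions, small changes in the breakpoints can cancel its effect to any fixed order.

Several limitations should be noted. The upper bound requires the true topology and counts, and we do not claim it for alignments. We have not optimized the constants or the running time of the estimator. We do not know the exact sample complexity of the problem in Theorem 3. Finally, we follow Legried and Terhorst (2022b) in letting $N$ grow while the origin time and the range of the rates stay fixed.

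## 5 Proofs

### 5.1 The estimator

In this subsection we prove Theorem 1(a), using only the bounds (2). We may assume that $N$ is large. We may also assume that $L\le N$: otherwise, thin the counts to make $L=N$, which changes $\delta$ by a bounded factor. We write $\|\cdot\|$ for the supremum norm on $[0,1]$, and $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$.

Fix an even Schwartz probability density $\varphi$ with $\varphi(0)>0$ and $\hat\varphi$ supported in $[-1/2,1/2]$. Its zeros are isolated. Write $\varphi_a(t)=a\varphi(at)$. We will choose a large constant $A\ge1$ and small constants $\kappa,\kappa'\in(0,1)$, in that order. Set

$$b=\max\{1,\lfloor\kappa\log L\rfloor\},\qquad J=\max\{1,\lfloor\kappa'(\log N)/b\rfloor\},\qquad\Omega=b\sqrt L .$$

Then

$$J\Omega\ge\tfrac12\kappa'\sqrt L\log N. \tag{3}$$

Balanced clades will give resolution $1/\Omega$, and comparisons between them will give a further factor $1/J$. In this subsection, $c$ and $C$ do not depend on $\kappa$ or $\kappa'$, while $C_\kappa$ may depend on $\kappa$.

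#### 5.1.1 Splitting a step function

Fix $t_0\in[0,1]$. Let $\chi(t)=\mathbf 1\{t\le t_0\}$, so that $F(t_0)=\int\chi\,dF$, and let $g(t)=\varphi_\Omega(t-t_0)$. Define

$$u_0(t)=\mathbf P\{\mathrm{Poisson}(L(t+1)_+)\le L(t_0+1)\},\qquad u_2=\chi g/g(t_0),$$

$$d=\chi-u_0-u_2,\qquad u_1=d*\varphi_{A\Omega},\qquad u_3=d-u_1 .$$

Thus $\chi=u_0+u_1+u_2+u_3$.

**Lemma 1.** If $A$ is a sufficiently large absolute constant, then $\|u_3'\|_1\le1/4$. Moreover, $\|\chi-u_0\|_1\le2/\sqrt L$, and for $u\in\{u_1,u_2\}$,

$$\|u\|_1+\int_{t\ne t_0}|t-t_0|\,|u'(t)|\,dt\le\frac C{\sqrt L},\qquad\int|t-t_0|\,|u(t)|\,dt\le\frac CL. \tag{4}$$

*Proof.* Let $k=\lfloor L(t_0+1)\rfloor\ge1$. The function $u_0$ is the survival function of $V=G/L-1$, where $G$ is Gamma with shape $k+1$ and unit scale. We have $\mathbf E(V-t_0)^2\le4/L$, which gives the bound on $\chi-u_0$. The density of $V$ is continuous and unimodal, with maximum at most $C\sqrt L$. Hence $\|u_0''\|_1\le C\sqrt L$.

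Since $\varphi'(0)=0$, the function $\chi-u_2$ is continuously differentiable, and $\|(\chi-u_2)''\|_1\le C\Omega$. Therefore

$$\|u_3'\|_1\le\|d''\|_1\int|t|\varphi_{A\Omega}(t)\,dt\le C/A .$$

The bounds (4) hold for $u_2$ by scaling, and then for $d$ by the moment bound on $V$. Also $\|d'\|_1\le C$. Convolution with $\varphi_{A\Omega}$ preserves them, because $A\Omega\ge\sqrt L$. □

#### 5.1.2 Dating balanced clades

A *block* is a run of consecutive teeth not containing tooth $0$. Write $H$ for the height of its first tooth. The next lemma weights substitutions by a unit flow, a device familiar from ancestral reconstruction (Evans et al., 2000). It also downweights clades whose upper edges are long.

**Lemma 2.** Let $\kappa$ be sufficiently small. For each $t_0$ there is a block size, at most $b$, with the following property. For each $F$ there is a function $Z_F:[0,1]\to[0,1]$, and for each real integrable $u$ with $\hat u$ supported in $[-A\Omega,A\Omega]$ there is a statistic $T[u]$ of the block, such that:

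1. $\mathbf E(T[u]\mid H=t)=u(t)Z_F(t)$, and $T[u]=0$ unless the first tooth is the highest in the block. Statistics of disjoint blocks are independent.
2. $Z_F(t_0)\ge L^{-1/20}$, the function $Z_F$ is $\Gamma$-Lipschitz, and $\|Z_{F_1}-Z_{F_2}\|\le\Gamma\|F_1-F_2\|$. Here $\Gamma=0$ if $b=1$, and $\Gamma=L^{1/20}$ otherwise.
3. $(\mathbf E\,T[u]^2)^{1/2}\le C\Omega\|u\|_1$ and $(\mathbf E\,T[u_1]^2)^{1/2}\le C_\kappa L^{-1/5}$.

*Proof.* For $|\omega|\le A\Omega$ we construct statistics $Y_\omega$ with $\mathbf E(Y_\omega\mid H=t)=e^{i\omega t}Z_F(t)$ and $\mathbf E|Y_\omega|^2\le C$. We then put

$$T[u]=\operatorname{Re}\frac1{2\pi}\int\hat u(\omega)Y_\omega\,d\omega .$$

This gives the required conditional mean and the first bound in part 3. We use the identity $\mathbf E(1+z/L)^\nu=e^{z\ell}$ for $\nu\sim\mathrm{Poisson}(L\ell)$.

If $b=1$, take a single tooth with total count $S$, and let $Y_\omega=(1+i\omega/L)^S$. Then $Z_F\equiv1$ and $\mathbf E|Y_\omega|^2\le e^{A^2}$. In this case $L<e^{2/\kappa}$, so all the claims follow.

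Now let $b\ge2$, so that $L\ge e^{b/\kappa}$. For small $\kappa$ we have $4Ab\le\sqrt L$. Take blocks of size $2^D$, where $D\ge0$ is the largest integer with $2^D\le\max\{1,b\sqrt{t_0}\}$.

Call a single tooth *balanced*. Call a block of size $2^k$, $k\ge1$, balanced if its first tooth is the highest, the first tooth of its right half is the highest of the rest, and both halves are balanced. This event is determined by the topology. A balanced block forms a complete binary tree with a stem. It has $2^j$ segments at level $j$, for $0\le j\le D$, with the stem at level $0$. Each segment $e$ is a union of edges of the full tree, so its count $\nu_e$ is observed. If $\ell_e$ is its length and $j(e)$ its level, then $\sum_e2^{-j(e)}\ell_e=H$. Define

$$a_j=A^2b^24^{-j},\qquad z_e=i\omega2^{-j(e)}-a_{j(e)},\qquad Y_\omega=\mathbf 1\{\text{balanced}\}\prod_e(1+z_e/L)^{\nu_e}.$$

This depends only on the teeth in the block and the substitutions on them. For a segment at level $j$,

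$$|1+z_e/L|^2\le1-a_j/L+a_j^2/L^2\le1,$$

so $|Y_\omega|\le1$. Conditioning on the heights gives $\mathbf E(Y_\omega\mid H=t)=e^{i\omega t}Z_F(t)$, where

$$Z_F(t)=\mathbf E\Big[\mathbf 1\{\text{balanced}\}\exp\Big(-\sum_ea_{j(e)}\ell_e\Big)\,\Big|\,H=t\Big].$$

*Regularity of $Z_F$.* Splitting a block into halves shows that $Z_F=W_D$, where

$$W_0(t)=e^{-a_Dt},\qquad W_k(t)=\int_0^te^{-a_{D-k}(t-s)}W_{k-1}(s)^2\,dF(s).$$

Hence $0\le W_k\le1$ and $|W_k'|\le a_0+\beta\le Cb^2$. Let $\epsilon_k$ be the supremum distance between the functions $W_k$ for $F_1$ and $F_2$. Then $\epsilon_0=0$, and integration by parts gives $\epsilon_k\le2\epsilon_{k-1}+Cb^2\|F_1-F_2\|$. Thus $\epsilon_D\le Cb^3\|F_1-F_2\|$.

*Size of $Z_F(t_0)$.* Given $H=t_0$, consider the event that the block is balanced and each segment at level $j<D$ has length at most $t_04^{j-D}$. These upper limits sum to at most $t_0/3$ along any path, so all such lengths are feasible. The map from these lengths to the tooth heights preserves volume. The event therefore has probability at least

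$$\prod_{j<D}\big(t_04^{j-D}/\beta\big)^{2^j}\ge(t_0/\beta)^{2^D-1}4^{-2^{D+1}}\ge e^{-Cb}.$$

Here the product is empty if $D=0$, and otherwise we used $2^D\log(1/t_0)\le b\sqrt{t_0}\log(1/t_0)\le b$. Since $b^2t_0\le4^{D+1}$, every segment on this event has $a_{j(e)}\ell_e\le4A^2$. There are fewer than $2b$ segments, so $Z_F(t_0)\ge e^{-Cb}$. Part 2 follows on taking $\kappa$ small.

*Second moment of $T[u_1]$.* Put $m(\omega)=\hat u_1(\omega)e^{i\omega t_0}$ and $\tilde Y_\omega=Y_\omega e^{-i\omega H}$, so that

$$T[u_1]=\operatorname{Re}\frac1{2\pi}\int m(\omega)\tilde Y_\omega e^{i\omega(H-t_0)}\,d\omega .$$

By (4), $|m|\le C/\sqrt L$ and $|m'|\le C/L$. On a balanced block,

$$\partial_\omega\tilde Y_\omega=i\tilde Y_\omega\sum_e2^{-j(e)}\,\frac{\nu_e-L\ell_e-z_e\ell_e}{L+z_e}.$$

We have $|z_e|\le2Ab\sqrt L\le L/2$ and $\sum_e2^{-j(e)}=D+1\le b$. Given the heights, this derivative therefore has $L^2$ norm at most $Cb^2/\sqrt L$. Bounding the integral directly, and also after one integration by parts, gives

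$$\mathbf E(T[u_1]^2\mid H)^{1/2}\le Cb^3\min\Big\{1,\frac1{\sqrt L\,|H-t_0|}\Big\}.$$

By (2), $\mathbf E\,T[u_1]^2\le Cb^6/\sqrt L\le CL^{-2/5}$. □

#### 5.1.3 Recovering a value from moments

The next lemma is a pointwise variant of the polynomial approximation argument used in moment matching (Kong and Valiant, 2017). Its use below is a quantitative, local form of the fact that expected order statistics determine a distribution (Hoeffding, 1953).

**Lemma 3.** Let $y_-\le0\le y_+$ and $c_0>0$. Let $U_1,U_2:[y_-,y_+]\to[0,1]$ be nondecreasing, vanish at $y_-$, and satisfy $c_0|y|\le|U_i(y)-U_i(0)|\le|y|$. Then

$$|U_1(0)-U_2(0)|\le\frac CJ+C^J\max_{1\le j<J}\Big|\int(U_1^j-U_2^j)\,dy\Big|,$$

where $C$ depends only on $c_0$ and an empty maximum is zero.

*Proof.* Assume that $J\ge2$ and $a:=U_1(0)\le a':=U_2(0)$. Let $n$ be the largest odd integer with $4n-3<J$. The function $P(x)=\sin(n\arcsin x)/x$ is a polynomial of degree $n-1$. It satisfies $|P(x)|\le\min\{n,1/|x|\}$ on $[-1,1]$, and $P(x)\ge cn$ for $|x|\le1/(2n)$.

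Let $\xi$ have density proportional to $P(x-a)^4$ on $[0,1]$. The preceding bounds give $\mathbf E|\xi-a|\le C/J$. The distribution function $\Phi$ of $\xi$ is a polynomial of degree less than $J$, bounded by $1$ on $[0,1]$. By the standard coefficient bound for such polynomials, its coefficients have absolute sum at most $C^J$.

The hypotheses imply that $a'\le|y_-|$ and that

$$|\{U_1\ge\xi\}|\le y_++|\xi-a|/c_0,\qquad|\{U_2\ge\xi\}|\ge y_++(a'-\xi)_+-(\xi-a')_+/c_0 .$$

Subtracting and taking expectations yields

$$\int\big(\Phi(U_2)-\Phi(U_1)\big)\,dy\ge a'-a-(1+2/c_0)\,\mathbf E|\xi-a| .$$

Expanding $\Phi$ in powers completes the proof. □

*Proof of Theorem 1(a).* For each $t_0\in\{0,1/N,\dots,1\}$, define

$$v=Z_Ff,\qquad G(t)=\int_0^tgv,\qquad I_j=\int_0^1gG^j\quad(1\le j<J).$$

We estimate three kinds of functionals of $F$.

First, add an independent Poisson$(L)$ variable to each tooth total $S_i$. The distribution function of the sum at $L(t_0+1)$ is $\int u_0\,dF$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), its empirical version has error at most $\varepsilon_0=2/\sqrt{N-1}$ for all $t_0$, with probability at least $0.99$.

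Second, $T[u_1]$ is unbiased for $\int u_1v$.

Third, let $\sigma(t)=\int_0^tg$. The function $\sigma g$ has $L^1$ norm at most $1$ and Fourier support in $[-\Omega,\Omega]$. Take $j$ consecutive blocks, with statistics $T_1,\dots,T_j$. Let $\mathcal E$ be the observable event that the first tooth of the first block is the highest in all $j$ blocks. By Lemma 2, the statistic

$$\big(\sigma(1)T_1[g]-j\mathbf 1_{\mathcal E}T_1[\sigma g]\big)\prod_{i=2}^jT_i[g]$$

has $L^2$ norm at most $(C\Omega)^j$ and mean

$$\sigma(1)G(1)^j-j\int_0^1\sigma gvG^{j-1}=I_j .$$

Given $n\ge C\log N$ independent copies of a variable with $L^2$ norm at most $s$, the median-of-means estimator has error at most $Cs\sqrt{(\log N)/n}$, with probability at least $1-N^{-3}$ (Lugosi and Mendelson, 2019). Apply it to disjoint blocks, or disjoint groups of blocks. For $\int u_1v$ and $I_j$, respectively, this gives the tolerances

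$$\varepsilon_1=C_\kappa L^{-1/5}\sqrt{b(\log N)/N},\qquad\varepsilon_2=(C\Omega)^J\sqrt{bJ(\log N)/N}.$$

With probability at least $9/10$, all estimates are within tolerance at all grid points.

Fix a countable $L^1$-dense set of densities satisfying (2). Let $\hat F$ correspond to the first one whose functionals are all within twice the tolerance of their estimates. If there is none, let $\hat F$ be uniform. The functionals are continuous in $f$, so on the event just described a suitable density exists. We work on that event.

Put $F_1=F$, $F_2=\hat F$ and $\Delta=F_1-F_2$, and use the same subscripts for $Z,v,G$. Choose a grid point with $|\Delta(t_0)|\ge\|\Delta\|-\beta/N$. Lemma 1 gives the preliminary bound

$$\|\Delta\|\le\beta/N+3\varepsilon_0+\beta\|\chi-u_0\|_1\le C/\sqrt L. \tag{5}$$

Let $z=Z_1(t_0)$ and $\zeta=\Gamma/(z\sqrt L)$. If $b=1$ then $\zeta=0$, and otherwise $\zeta\le L^{-2/5}\le e^{-4/(5\kappa)}$. We can therefore make $\zeta$ as small as we wish by the choice of $\kappa$.

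For $u\in\{u_1,u_2\}$,

$$\int u(v_1-v_2)-z\int u\,d\Delta=\int u(Z_1-z)\,d\Delta+\int u(Z_1-Z_2)f_2 .$$

The function $u(Z_1-z)$ is Lipschitz on $[0,1]$, and $\Delta(0)=\Delta(1)=0$. Integration by parts and (4) bound the right side by $C\zeta z\|\Delta\|$. Likewise, $|\int u_3\,d\Delta|\le\|\Delta\|/4$. Choose $\kappa$ so that $C\zeta\le1/8$. Summing the four parts of $\chi$ gives

$$\frac12\|\Delta\|\le\frac\beta N+3\varepsilon_0+\frac{3\varepsilon_1}z+\frac{|G_1(t_0)-G_2(t_0)|}{z\,\Omega\,\varphi(0)}. \tag{6}$$

We have $\varepsilon_1/z\le C_\kappa L^{-1/8}\sqrt{(\log N)/N}$. This is $O(N^{-1/2})$ when $L\ge\sqrt N$, and $O(1/(\sqrt L\log N))$ otherwise.

It remains to bound the last term of (6). By (5) and Lemma 2, for small $\zeta$ both models satisfy

$$|Z_i(t)-z|\le\tfrac14z\,(1+\Omega|t-t_0|).$$

Thus $v_i\ge z/(2\beta)$ where $\Omega|t-t_0|\le1$, and $v_i\le2\beta z(1+\Omega|t-t_0|)$ throughout $[0,1]$. In the variable $y=\int_{t_0}^tg$, it follows that

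$$cz|y|\le|G_i(t)-G_i(t_0)|\le C_1z|y|$$

for a constant $C_1\ge1$. Apply Lemma 3 to $U_i=G_i/(C_1z)$, whose moments are $I_j/(C_1z)^j$. We obtain

$$\frac{|G_1(t_0)-G_2(t_0)|}z\le\frac CJ+\mathbf 1\{J\ge2\}\,(C/z)^J\varepsilon_2 .$$

Since $\log L\le2b/\kappa$, we have $(C\Omega/z)^J\le e^{C_\kappa bJ}$. If $J\ge2$, then $bJ\le\kappa'\log N$, and we choose $\kappa'$ to make $e^{C_\kappa bJ}\le N^{1/4}$. The second term is then at most $CN^{-1/4}\log N\le C/J$. So the last term of (6) is at most $C/(J\Omega)$, and (3) finishes the proof. □

### 5.2 Lower bounds

#### 5.2.1 Cutting the tree

We first reduce the problem to small subtrees.

**Lemma 4.** Suppose $F_1=F_2$ on $[1/2,1]$, and let $q=F_1(1/2)$. Consider a tree with $n$ teeth, the first of height $1/2$ and the others drawn independently from $F_i$ conditioned on $[0,1/2]$. Let $d_n$ be the total variation distance between the laws of its count data for $i=1,2$. Then

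$$\Upsilon\le N\sum_{n\ge1}q^{n-1}d_n .$$

*Proof.* Reveal which teeth exceed $1/2$, their heights, and all substitutions older than $1/2$. This information has the same law under both models. Given it, the subtrees below $1/2$ have known sizes and are independent, with the laws described in the lemma. Their count data and the revealed information determine the count data of the whole tree. The expected number of subtrees of size $n$ is at most $Nq^{n-1}$. The claim follows from subadditivity of total variation over products. □

#### 5.2.2 Hiding the phase of an oscillation

We construct a family of histories that is periodic in a phase parameter $s$. The law of the count data extends analytically to complex $s$, which forces it to be nearly constant. This principle is familiar from exponentially accurate averaging (Neishtadt, 1984). Oscillating perturbations also give exponential lower bounds in generalized trace reconstruction (Rivkin et al., 2025).

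Let $F_*$ and $f_*$ belong to the model with constant rates $\lambda_0,\mu_0$. Put $\gamma(y)=1/(2(1+e^{-y}))$, which maps $\mathbb R$ onto $(0,1/2)$. For $k\in\mathbb Z$, define

$$\alpha_k(s)=\gamma(k\eta+s),\qquad\tilde\alpha_k(s)=\gamma\big(k\eta+(-1)^k\eta/4+s\big).$$

For real $s$, let $\theta_s$ be the increasing homeomorphism of $[0,1]$ that maps each $[\alpha_k(s),\alpha_{k+1}(s)]$ affinely onto $[\tilde\alpha_k(s),\tilde\alpha_{k+1}(s)]$ and fixes $[1/2,1]$ pointwise. Then $\theta_{s+2\eta}=\theta_s$. Since $|(\log\gamma')'|\le1$, the slope of $\theta_s$ is $\frac12+O(\eta)$ for even $k$ and $\frac32+O(\eta)$ for odd $k$.

Let $\mathcal M_s$ have rates

$$\lambda=\lambda_0(\theta_s^{-1})',\qquad\mu=\mu_0(\theta_s^{-1})' . \tag{7}$$

By (1), its node ages are distributed as $\theta_s(U)$ with $U\sim F_*$. These models have infinitely many pieces, and we truncate them below. Write $x=1/(\eta\sqrt L)$.

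**Lemma 5.** If $x\ge1$, then the models $\mathcal M_0$ and $\mathcal M_\eta$ satisfy $d_n\le C^ne^{-cx}$.

*Proof.* Encode $U\in(0,1/2)$ by the real number $k+v$, where $k\in\mathbb Z$, $v\in[0,1)$ and $U=(1-v)\alpha_k(s)+v\alpha_{k+1}(s)$. The code has density

$$w_s(k+v)=\frac{\alpha_{k+1}(s)-\alpha_k(s)}{F_*(1/2)}\,f_*\big((1-v)\alpha_k(s)+v\alpha_{k+1}(s)\big).$$

The corresponding tooth has height $(1-v)\tilde\alpha_k(s)+v\tilde\alpha_{k+1}(s)$.

Fix the codes $\xi_1,\dots,\xi_{n-1}$. The topology depends only on their order. Each edge length is a difference of two heights, allowing the values $0$ and $1/2$, and so has the form

$$\ell_e(s)=\int_{\mathbb R}\psi_e(y)\gamma'(y+s)\,dy,\qquad0\le\psi_e\le1, \tag{8}$$

where $\psi_e$ does not depend on $s$. The probability of an outcome $o$, consisting of a topology and counts $(\nu_e)$, is

$$Q_s(o)=\int\mathbf 1\{\xi\text{ gives this topology}\}\prod_iw_s(\xi_i)\prod_e\frac{e^{-L\ell_e(s)}(L\ell_e(s))^{\nu_e}}{\nu_e!}\,d\xi . \tag{9}$$

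Now let $s$ be complex, with $|\operatorname{Im}s|\le\varepsilon\le1$. We have $\gamma'(y)=1/(8\cosh^2(y/2))$ and $\cosh(a+ib)=\cosh a\cos b+i\sinh a\sin b$. It follows that

$$|\arg\gamma'(y+s)|\le\varepsilon,\qquad|\gamma'(y+s)|\le2\gamma'(y+\operatorname{Re}s).$$

By (8), $|\ell_e(s)|\le1$, and $\ell_e(s)$ lies in the sector $|\arg|\le\varepsilon$. Therefore

$$\sum_{\nu\ge0}\left|\frac{e^{-L\ell_e}(L\ell_e)^\nu}{\nu!}\right|=e^{L(|\ell_e|-\operatorname{Re}\ell_e)}\le e^{L\varepsilon^2/2}. \tag{10}$$

The density $f_*$ is analytic near $[0,1/2]$, and its argument in $w_s$ is within $\varepsilon$ of that interval. Hence $\int|w_s|\le C$ for $\varepsilon\le2\varepsilon_*$, where $\varepsilon_*\le1/2$ is a positive constant. These bounds give locally uniform domination in (9), so $Q_s(o)$ is holomorphic for $|\operatorname{Im}s|<2\varepsilon_*$. It has period $2\eta$ on the real line, and hence throughout this strip.

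Take $\varepsilon=\varepsilon_*/\sqrt L$. There are $2n-1$ edges, so (10) gives $\sum_o|Q_s(o)|\le C^n$ for $|\operatorname{Im}s|\le\varepsilon$. Expand $Q_s(o)=\sum_jq_j(o)e^{i\pi js/\eta}$. Moving the contour in the integral for $q_j(o)$ to $\operatorname{Im}s=\pm\varepsilon$ gives

$$\sum_o|q_j(o)|\le C^ne^{-\pi|j|\varepsilon/\eta}=C^ne^{-\pi\varepsilon_*|j|x}.$$

The term $j=0$ cancels in $Q_0-Q_\eta$. Summing over $j\ne0$ proves the lemma. □

*Proof of Theorem 2.* For $x\ge1$, Lemmas 4 and 5 show that $\mathcal M_0$ and $\mathcal M_\eta$ satisfy

$$\Upsilon\le N\sum_nq^{n-1}\min\{1,C^ne^{-cx}\}\le C'Ne^{-c'x}.$$

The last step splits the sum at a small constant multiple of $x$ and uses $q=F_*(1/2)<1$. For $x<1$ the bound is trivial.

To obtain finitely many pieces, let $k_0=\lceil(2+x)/\eta\rceil$, and replace $\tilde\alpha_k(s)$ by $\alpha_k(s)$ for $|k|>k_0$ and $s\in\{0,\eta\}$. The new maps have at most $2k_0+4\le C\eta^{-2}$ affine pieces, with slopes in $[1/3,3]$. Define the two skyline models from them by (7). Each map has changed only on a set of $F_*$-measure at most $Ce^{-k_0\eta}$. By coupling the teeth, $\Upsilon$ changes by at most $CNe^{-x}$. This proves properties 1 and 4.

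Consider the intervals $\gamma([k\eta+\eta/4,\,k\eta+3\eta/4])$ with $|k|\eta\le1$. On each of them, $(\theta_s^{-1})'$ is $2+O(\eta)$ in one model and $2/3+O(\eta)$ in the other. Each of $\lambda,\lambda_p,f$ equals this derivative times a fixed smooth positive function of $\theta_s^{-1}(t)=t+O(\eta)$. Their ratios between the two models are therefore $3^{\pm1}(1+O(\eta))$. The total length of the intervals tends to $\frac14\tanh\frac12>\frac1{10}$, which proves property 2. Integrating the difference of the densities over one interval proves property 3. □

*Proof of Theorem 1(b).* If two models have $\Upsilon\le1/3$, then under one of them any estimator has error at least $\|F_1-F_2\|_\infty/2$ with probability at least $1/3$. Theorem 2, with $\lambda_0=1$, $\mu_0=0$ and $\eta$ a small multiple of $1/(\sqrt L\log N)$, gives the second term of $\delta$.

For the first term, we scale the birth rate as in Legried and Terhorst (2022b). Compare the constant models $\lambda=\mu=1$ and $\lambda=\mu=1+\eta$. Their densities are bounded below and differ by $O(\eta)$, so the Hellinger bound gives $\Upsilon\le C\eta\sqrt N$, even with exact dates. Their values of $F(1/2)=(1+\rho\lambda)/(2+\rho\lambda)$ differ by at least $c\eta$. Take $\eta$ to be a small multiple of $N^{-1/2}$. The larger of the two lower bounds is at least $c\delta$. □

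*Proof of Proposition 1.* Take $\lambda_0=1$ and $\mu_0=0$. Repeat the proof of Lemma 5 for the total count on a single tooth of height less than $1/2$. There is now only one Poisson factor. By (10), the $j$th Fourier coefficient has total mass at most $C\exp(L\varepsilon^2/2-\pi|j|\varepsilon/\eta)$, for any $\varepsilon\le\varepsilon_*$.

Let $x$ be a large multiple of $\sqrt{\log N}$, and take $\varepsilon=\pi x/\sqrt L$. This is allowed when $L\ge C\log N$. The laws of $(S_1,\dots,S_{N-1})$ under $\mathcal M_0$ and $\mathcal M_\eta$ are then within $CNe^{-\pi^2x^2/2}\le1/6$ in total variation. Truncating at a sufficiently large $k_0$ adds at most $1/6$. The distribution functions differ by at least $c\eta=c/(x\sqrt L)$, as required. □

#### 5.2.3 Hiding extinction

The *signature* of order $p$ of a Lipschitz path $(x_1,x_2)$ is the collection of iterated integrals

$$\int_{t_1<\dots<t_k}dx_{i_1}(t_1)\cdots dx_{i_k}(t_k),\qquad k\le p,\quad i_1,\dots,i_k\in\{1,2\}.$$

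Signatures lie in the free nilpotent Lie group $\mathbb G$ of step $p$ on two generators, which is a closed submanifold of the space of these coordinates. Concatenation of paths corresponds to multiplication, and a straight segment with increment $w$ has signature $\exp(w)$ (Friz and Victoir, 2010, Chapter 7). Let $P=\dim\mathbb G$. The next lemma is a special case of the accessibility argument of Krener (1974).

**Lemma 6.** There are $c_1,\dots,c_P\in\{1,2\}$ and $\tau^*\in(0,\infty)^P$, with $\sum_i\tau_i^*=1$, such that the map

$$\Sigma(\tau)=\exp(\tau_1(1,c_1))\cdots\exp(\tau_P(1,c_P))$$

is a local diffeomorphism into $\mathbb G$ at $\tau^*$.

*Proof.* The left-invariant vector fields $(1,1)$ and $(1,2)$ generate the Lie algebra of $\mathbb G$. Suppose that a product of $k<P$ factors embeds an open set of positive durations. The two fields cannot both be tangent everywhere to its image, since their brackets would then be tangent too. Append the flow of a field that fails to be tangent at some point. For a small positive duration, the resulting map has rank $k+1$, and so embeds some open set. Induction gives rank $P$. Finally, rescale all durations to sum to $1$. This acts on $\mathbb G$ by a dilation, which is a diffeomorphism. □

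*Proof of Theorem 3.* Divide $[0,1/2]$ into $\lfloor(K-1)/P\rfloor$ cells of equal length $h$. The first model has $\mu\equiv0$. In each cell, its speciation rate takes the values $c_1,\dots,c_P$ for durations $h\tau_1^*,\dots,h\tau_P^*$. On $[1/2,1]$ it has $\lambda=1$. Let

$$\Psi(y)=\frac y{1+y}\cdot\frac{1+X_1(1)}{X_1(1)} .$$

The second model has $\mu=\lambda$ on $[0,1/2)$, and we build it one cell at a time. Suppose that $X_2(t)=X_1(t)$ at the start $t$ of a cell. Give it the speciation rates $e^{R_1(t)}c_i$ for durations $h\tau_i$, with $\tau$ in a small fixed closed ball about $\tau^*$.

For each model, consider the path $u\mapsto(u,\Psi(X(u)))$ over its $P$ pieces. Divide the first coordinate by $h$ and the second by $h\rho e^{R_1(t)}\Psi'(X_1(t))$. In both models, the slope on the $i$th piece becomes $c_i(1+O(h))$, uniformly over cells and over $\tau$. The first path therefore has signature $\mathsf s=\Sigma(\tau^*)+O(h)$. The second has signature $\Sigma_h(\tau)=\Sigma(\tau)+O(h)$, which is continuous in $\tau$. For small $h$, the map

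$$\tau\mapsto\tau-\Sigma^{-1}(\Sigma_h(\tau))+\Sigma^{-1}(\mathsf s)$$

sends the ball into itself. Brouwer's theorem gives a fixed point, at which the two signatures agree. Their first-order terms show that $\sum_i\tau_i=1$ and that $X_2=X_1$ at the end of the cell. The construction can therefore continue.

On $[1/2,1]$, give the second model $\lambda=e^{R_1(1/2)}$ and $r=1$. Then $X_2=X_1$ there, so $F_i=\Psi(X_i)$ for both models. Since $1/2\le R_1(1/2)\le1$, the rates obey the stated bounds. On every cell, the paths $(u,F_1(u))$ and $(u,F_2(u))$ have the same signature of order $p$.

To prove (b), consider a subtree with $n$ teeth, as in Lemma 4. Generate its substitutions by giving each tooth a rate-$L$ Poisson process on $[0,1/2]$ and discarding points above its top. The count data are determined by the relative order of the labelled heights and Poisson points. The assignment of these points to cells has the same law in both models. Given that assignment, the orders within different cells are independent.

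In a cell with at most $p$ points, the probability of any order is a signature coordinate divided by a product of first-order coordinates. It is thus the same in both models. Hence $d_n$ is at most the probability that some cell has more than $p$ points, which gives

$$d_n\le h^{-1}(CnLh)^{p+1}.$$

By (2), $q$ is bounded away from $1$. Lemma 4 now gives $\Upsilon\le CNL^{p+1}h^p$, which is (b).

For (a), split $[0,1/2]$ into at most $2K$ intervals on which both models are constant. On each, $\log X_1'-\log X_2'$ is affine with slope $r_1-r_2\ge1$. An interval of length $\ell$ contributes at least $\ell^2/4$ to its $L^1$ norm, so

$$\|\log X_1'-\log X_2'\|_1\ge\frac1{32K}.$$

On the other hand, $X_i=\Psi^{-1}(F_i)$ and $X_i'=f_i/\Psi'(X_i)$. Together with (2), these identities bound the same norm by $C\|f_1-f_2\|_1$. The probabilities of the set $\{f_1>f_2\}$ under the two models therefore differ by at least $c/K$. By Hoeffding's inequality, counting the node ages in this set distinguishes the models once $N\ge CK^2$. □
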